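# Uniform Explanatory Learning from Recursive Samplings Extends to an R.E. Sampling Exactly When It Is Recursive or Hypersimple

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Kinber asked whether a class of languages learnable from all infinite recursive samplings must be learnable from all recursively enumerable (r.e.) samplings. We show that it need not be, and determine to which r.e. samplings learnability extends. If one learner identifies a class in the limit from all infinite recursive samplings, then one learner does so from all hypersimple samplings as well. This is best possible. We construct a single such class that cannot be learnt, even behaviourally correctly, from any r.e. sampling that is neither recursive nor hypersimple. Every example of this kind contains a nonrecursive language. If the learner may depend on the recursive sampling, there is no nonrecursive r.e. sampling to which learnability always extends.

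**Keywords:** Inductive inference, samplings, hypersimple sets.

## 1 Introduction

In Gold's model [Gol67], a learner reads a list of all members of an unknown language and conjectures grammars as it goes. It succeeds if its conjectures settle on a grammar for the language. When only part of the language is listed, one can ask instead for a grammar that generates everything listed and nothing outside the language. Jain and Kinber [JK08] studied this requirement when the listed part is arbitrary. More recently, Kleinberg and Wei [KW25] gave a topological characterization of its non-effective version for arbitrary infinite parts.

In [JK10], Jain and Kinber let the listed part be selected by position. If $L=\{a_0<a_1<\cdots\}$ and $A$ is a set of numbers, called a *sampling*, then the learner receives $\{a_i\mid i\in A\}$. They asked when learnability from a natural set of samplings carries over to further samplings. Their results on this question are negative. For instance, learnability from all infinite r.e. samplings does not give learnability from all infinite samplings. Their paper ends with the question whether learnability from all infinite recursive samplings gives learnability from all r.e. samplings.

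This question differs from those settled in Theorems 16–18 of [JK10]. In each of those theorems, the sampling on which learning fails includes none of the samplings on which it succeeds, so the information needed for learning can be stored outside it. An infinite r.e. sampling, however, includes infinite recursive ones.

We answer the question for each r.e. sampling. Suppose that one learner identifies a class from all infinite recursive samplings. Then the class is also learnable from every hypersimple sampling (Theorem 4). No further nonrecursive r.e. sampling can be added. Indeed, a single class satisfies the hypothesis and is unlearnable from each of the remaining ones (Theorem 10). This holds even if the learner is designed for the particular sampling and need only converge semantically. Thus Post's hypersimple sets [Pos44] are exactly the nonrecursive r.e. samplings to which uniform learnability always extends (Corollary 11).

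Two further results show where this boundary comes from. For classes of recursive languages, uniform learnability extends to all infinite r.e. samplings (Theorem 4(b)). In particular, graphs of recursive functions cannot provide our example. If each recursive sampling is allowed its own learner, extension fails for every nonrecursive r.e. sampling, hypersimple or not (Theorem 12).

We borrow several ideas. Shifting positions by enumerating small elements late is the device of [JK10, Proposition 13], and the use of one diagonal language per learner also follows that paper. Theorem 4 adapts the search for stabilizing sequences of [BB75, Ful90]. Keeping certain positions out of every recursive subset of an r.e. set, as in Theorem 6, is the idea behind Lachlan's major subsets [Lac68]. We implement it on a standard tree of guesses [Soa87].

## 2 Preliminaries

### 2.1 Notations

We use the terminology of [Rog67, Soa87]. We write $N=\{0,1,2,\ldots\}$ and $\overline B=N-B$. All intervals are intervals of $N$. The pairing function $\langle\cdot,\cdot\rangle$ is a computable bijection, increasing in each argument. We fix an acceptable numbering $\varphi$ and let $W_e$ be the domain of $\varphi_e$. For an r.e. set $Z$, we let $Z^s\subseteq[0,s)$ be the part enumerated within $s$ steps. The $t$-fold iterate of a function $G$ is $G^{(t)}$.

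A coinfinite r.e. set $B$ is *simple* if $\overline B$ has no infinite r.e. subset. It is *hypersimple* if no computable function majorizes the increasing enumeration of $\overline B$. We use two immediate consequences.

- If $B$ is hypersimple and $h$ is computable, then $[p,h(p)]\subseteq B$ for infinitely many $p$. Otherwise, iterating $p\mapsto h(p)+1$ from a large number would give a majorizing function.
- If $B$ is r.e., coinfinite and not hypersimple, then there is a nondecreasing computable $h$ with $[p,h(p)]\not\subseteq B$ for all $p$. Any nondecreasing computable majorizing function will do.

RECinf, REinf and HS denote the collections of infinite recursive, infinite r.e. and hypersimple sets, respectively.

### 2.2 Preliminaries for Learning

A *text* for $X$ is an infinite sequence over $N\cup\{\#\}$ in which exactly the numbers in $X$ occur. The prefix of length $t$ of a text $T$ is $T[t]$. The set of numbers in a finite sequence $\sigma$ is $\mathrm{content}(\sigma)$, and $\sigma$ is *over* $X$ if $\mathrm{content}(\sigma)\subseteq X$. We fix a computable list $\sigma_0,\sigma_1,\ldots$ in which every finite sequence occurs infinitely often.

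A *learner* is a total computable map from finite sequences to grammars. Let $\mathbf M_j$ be a learner, obtained effectively from $j$, with $W_{\mathbf M_j(\sigma)}=W_{\varphi_j(\sigma)}$ whenever $\varphi_j(\sigma)$ is defined. Every learner conjectures the same languages as some $\mathbf M_j$.

We need the locking sequence argument of [BB75] in the following form.

**Proposition 1.** *(a) If $\mathbf M$ converges on every text for $X$, then some $\sigma$ over $X$ satisfies $\mathbf M(\sigma\tau)=\mathbf M(\sigma)$ for all $\tau$ over $X$.*

*(b) If on every text for $X$ almost all conjectures $e$ of $\mathbf M$ satisfy $X\subseteq W_e\subseteq L$, then some $\sigma$ over $X$ satisfies $X\subseteq W_{\mathbf M(\sigma\tau)}\subseteq L$ for all $\tau$ over $X$.*

*Proof.* Otherwise, alternately appending an offending $\tau$ and the next member of $X$ produces a text that violates the hypothesis. ∎

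Call a condition on a number $c$ and a text $T$ *verifiable* if it says that $R(c,T[t])$ holds for almost all $t$, where $R$ is decidable. Conditions decidable in the limit from $T$ are verifiable. So are conditions whose failure can always be detected effectively from a finite part of $T$. Verifiable conditions are closed under conjunction. A number $c$ satisfying the condition is a *certificate* for $T$.

**Proposition 2.** *For every verifiable condition and computable $g$, there is a learner which, on each text having a certificate, converges to $g(c)$ for some certificate $c$.*

*Proof.* On $T[n]$, output $g(c)$ for the least $\langle c,t_0\rangle$ such that $R(c,T[t])$ holds whenever $t_0\le t\le n$. ∎

## 3 Definitions for Learning from Samplings

The *position* of a number $x$ relative to a set $S$ is $\mathrm{pos}(x,S)=\mathrm{card}(\{y\in S\mid y<x\})$. It is at most $x$, and it cannot decrease when $S$ grows. Put
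$$S[A]=\{x\in S\mid \mathrm{pos}(x,S)\in A\}.$$
For infinite $S$, this is the $A$-sampling of $S$ in the sense of [JK10]. If $S$ and $B$ are r.e., then $S^s[B^s]$ converges pointwise to $S[B]$. Hence membership in $S[B]$ is decidable in the limit, uniformly in indices for $S$ and $B$.

All target languages below are infinite r.e. sets.

**Definition 3.** [JK10] Let $A$ be a sampling and $\mathcal A$ a set of samplings.

(a) $\mathbf M$ $\mathbf{SublangEx}_A$-*identifies* $L$ if, on each text for $L[A]$, it converges to some $e$ with $L[A]\subseteq W_e\subseteq L$.

(b) $\mathbf M$ $\mathbf{SublangBc}_A$-*identifies* $L$ if, on each text for $L[A]$, almost all of its conjectures $e$ satisfy $L[A]\subseteq W_e\subseteq L$.

(c) $\mathcal L\in\mathbf{SublangEx}_A$ if some learner $\mathbf{SublangEx}_A$-identifies all members of $\mathcal L$.

(d) $\mathcal L\in\mathbf{SublangEx}_{\mathcal A}$ if $\mathcal L\in\mathbf{SublangEx}_A$ for every $A\in\mathcal A$. If the same learner serves for every $A\in\mathcal A$, then $\mathcal L\in\mathbf{UniSublangEx}_{\mathcal A}$.

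The $\mathbf{Bc}$ versions of (c) and (d) are defined in the same way.

## 4 Results

We start with the positive result, which the constructions after it show to be optimal.

**Theorem 4.** *Suppose $\mathcal L\in\mathbf{UniSublangEx}_{\mathrm{RECinf}}$.*

*(a) $\mathcal L\in\mathbf{UniSublangEx}_{\mathrm{RECinf}\cup\mathrm{HS}}$.*

*(b) If every member of $\mathcal L$ is recursive, then $\mathcal L\in\mathbf{UniSublangEx}_{\mathrm{REinf}}$.*

*Proof.* Let $\mathbf M$ witness the hypothesis. Call $(\sigma,m)$ a *tail lock* for $X$ if $\sigma$ is over $X\cap[0,m)$ and $\mathbf M(\sigma\tau)=\mathbf M(\sigma)$ for all $\tau$ over $\mathrm{content}(\sigma)\cup(X-[0,m))$.

We obtain the new learner from Proposition 2. On a text for $X$, a certificate consists of a tail lock $(\sigma,m)$ and the finite set $D=X\cap[0,m)$. This is a verifiable condition. The corresponding conjecture is $W_{\mathbf M(\sigma)}\cup D$.

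Let $L\in\mathcal L$, $B\in\mathrm{REinf}$ and $X=L[B]$. We first show that every certificate gives a correct conjecture. Take any $x\in X-[0,m)$. Let $A$ consist of the positions in $L$ of the members of $\mathrm{content}(\sigma)\cup\{x\}$, together with an infinite recursive subset of $B-[0,m)$. Then $A\in\mathrm{RECinf}$ and
$$\mathrm{content}(\sigma)\cup\{x\}\subseteq L[A]\subseteq\mathrm{content}(\sigma)\cup(X-[0,m)).$$
So $\mathbf M$ converges to $\mathbf M(\sigma)$ on the texts for $L[A]$ that extend $\sigma$. Hence $x\in W_{\mathbf M(\sigma)}\subseteq L$, as required.

It remains to find a tail lock when $B$ is recursive, $B$ is hypersimple, or $L$ is recursive. For recursive $B$, use Proposition 1(a). In the other two cases, suppose that $X$ has no tail lock.

Call $\tau$ a *witness* for $\sigma$ if $\mathbf M(\sigma\tau)\ne\mathbf M(\sigma)$, and call the members of $\mathrm{content}(\tau)-\mathrm{content}(\sigma)$ its *new elements*. By assumption, for every $n$, each $\sigma$ over $X$ has a witness whose new elements lie in $X$ and have positions at least $n$ in $L$. We shall find an infinite recursive $A\subseteq B$ such that each $\sigma$ over $X$ has a witness with all new elements in $L[A]$. This contradicts Proposition 1(a) for $L[A]$.

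*Case 1: $B$ is hypersimple.* Let $h(n)$ be the least $s\ge n$ such that, for each $k\le n$, one of the following holds:

- $\sigma_k$ is not over $L^s[B^s]$;
- some $\sigma_l$ with $l\le s$ is a witness for $\sigma_k$, and each of its new elements $x$ satisfies $x\in L^s$ and $\mathrm{pos}(x,L^s)\ge n$.

For each $k$, one of the two alternatives holds for all large $s$. So $h$ is total and computable. If $\sigma_k$ is over $X$ and $n$ is large, the first alternative fails at $s=h(n)$. Then $\sigma_k$ has a witness whose new elements have positions in $[n,h(n)]$, since $\mathrm{pos}(x,L^s)\le\mathrm{pos}(x,L)\le x<s$.

As $B$ is hypersimple, by enumerating it we can compute $n_0,n_1,\ldots$ with $[n_i,h(n_i)]\subseteq B$ and $n_{i+1}>h(n_i)$. Let $A$ be the union of these intervals.

*Case 2: $L$ is recursive.* Now positions in $L$ are computable and $X$ is r.e. At step $n$, for each $k\le n$ with $\sigma_k$ over $X^n$, search for a witness for $\sigma_k$ whose new elements lie in $X$ and have positions at least $n$. Collect these positions. Every step terminates, and step $n$ contributes no number below $n$. So the collected set is a recursive subset of $B$. Let $A$ be its union with an infinite recursive subset of $B$. ∎

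For the negative results we must move elements to new positions after they have been enumerated. The following device provides room for this.

A *slot* is an interval $[a,b]$. Its *marker* is $b$, its other elements are *fillers*, and its *capacity* is $b-a$. We shall fix a computable sequence of disjoint slots and enumerate a set $S$, initially empty, using just one operation.

Suppose that currently $\mathrm{pos}(b,S)\le w\le b-a$. To *place $b$ at $w$*, put $b$ into $S$ if it is not there yet, and add $w-\mathrm{pos}(b,S)$ further fillers of its slot. Enough fillers remain, since at most $\mathrm{pos}(b,S)$ have been used. Afterwards $b$ has position $w$, and positions in earlier slots are unaffected.

A marker in $S$ is *pushed* whenever a number below its slot enters $S$. Its *origin* is its position immediately after its latest push or, if it has never been pushed, the position at which it was first placed.

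Let $F$ be computable and nondecreasing with $F(p)\ge p$, and put $G(p)=F(p)+1$. An *$(F,w)$-slot* is a slot $[a,b]$ of capacity $G^{(a+1)}(w)$.

**Proposition 5.** *Suppose that the marker of an $(F,w)$-slot is first placed at a position at most $w$. Suppose also that every later placement asks for a position between its present position and $F(o)$, where $o$ is its current origin. Then $w$ and all these values $F(o)$ are less than the capacity. In particular, all the placements can be carried out.*

*Proof.* If the slot is $[a,b]$, the marker is pushed at most $a$ times. Its successive origins satisfy $o_0\le w$ and $o_{t+1}\le F(o_t)+1$. Hence $o_t\le G^{(t)}(w)$, and $F(o_t)<G^{(a+1)}(w)$ for $t\le a$. Also $w<G^{(a+1)}(w)$. ∎

We treat nonsimple and simple samplings separately. In the nonsimple case there is a recursive supply of positions outside the sampling, to which unwanted markers can be moved.

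**Theorem 6.** *Suppose $B$ is r.e., nonrecursive and not simple. Then $\mathbf{UniSublangEx}_{\mathrm{RECinf}}-\mathbf{SublangBc}_B\neq\emptyset$.*

*Proof.* For each $j$ we enumerate a set $S=S_j$ and derive from it a language $L_j$ on which $\mathbf M_j$ fails. We show $\mathbf M_j$ markers that are not yet in $S$ and wait for it to predict a further one. If it never does, it fails on a language consisting mostly of these markers. If it does, we put the markers it saw at positions in $B$ and withhold the predicted one. We also arrange that, when $L_j$ is a copy of $S$, each recursive subset of $B$ samples only finitely many markers.

*Layout.* Fix an infinite recursive $P\subseteq\overline B$, and let $F(p)$ be the least member of $P$ that is at least $p$. Let $z_0=0$ and $z_1=1$. Given $z_k<z_{k+1}$, lay out $k+1$ consecutive $(F,z_{k+1})$-slots beginning at $z_k$, and let $z_{k+2}$ be the first number after them. Then $z_{k+2}>z_{k+1}$.

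Since $B$ is nonrecursive, there is an $\varepsilon\in\{0,1\}$ for which $B\cap J$ is nonrecursive, where
$$J_i=[z_{2i+\varepsilon},z_{2i+\varepsilon+1}),\qquad J=\bigcup_iJ_i.$$
*Block $i$* is the group of slots laid out from $z_{2i+\varepsilon}$. We discard the groups of the other parity. The blocks are disjoint and increasing. Block $i$ begins at $\min J_i$ and has at least $i+1$ slots, each an $(F,w)$-slot with $w>\max J_i$.

*Guesses.* A *node* is a finite binary string. Node $\alpha$ is *left of* $\beta$ if $\alpha$ has $0$ and $\beta$ has $1$ at the first place where they differ. It has *higher priority* than $\beta$ if it is left of $\beta$ or is a proper prefix of $\beta$.

Let $\ell(e,s)$ be the least number outside $W_e^s\cup B^s$. Define a node $\delta_s$ of length $s$ by setting $\delta_s(e)=0$ iff $\ell(e,s)>\ell(e,t)$ for all $t<s$ such that $\delta_s{\restriction}e$ is a prefix of $\delta_t$. Let $f$ be the leftmost infinite path each of whose prefixes is a prefix of infinitely many $\delta_s$. For each $n$, only finitely many $\delta_s$ are left of $f{\restriction}n$. Moreover, $f(e)=0$ iff $W_e\cup B=N$.

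For a node $\alpha$, let $U_\alpha$ be the intersection of the sets $W_e$ with $\alpha(e)=0$, the empty intersection being $N$. Let $Y_\alpha=B\cap J\cap U_\alpha$.

If $\alpha$ is a prefix of $f$, then $Y_\alpha$ is infinite. Indeed, $\overline B\subseteq U_\alpha$. So if $Y_\alpha$ were finite, $J-B$ would differ finitely from the r.e. set $J\cap U_\alpha$, and $B\cap J$ would be recursive.

*Construction.* Fix $j$. Write $\hat y=\langle j,2y\rangle$ and $\hat Z=\{\hat y\mid y\in Z\}$.

Nodes start *runs*, and a run is *alive* until it is cancelled. A run has a *base* block and is either *open* or *closed*. While open, it reserves markers $m_1<m_2<\cdots$ in distinct later blocks, each with a *target* position. Reserving a marker does not put it into $S$. A run *uses* its base and all blocks from there up to that of its last reserved marker. At stage $s$, the set $D$ of a run consists of the members of the current $S[B^s]$ that lie before its base.

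Stage $s$:

1. Take the shortest prefix $\alpha$ of $\delta_s$ to which one of the following applies, where $n=|\alpha|$. Carry out the first that applies, making the least possible choices. We say that $\alpha$ *acts*.

   (a) $\alpha$ has no live run. Start an open run whose base lies beyond all blocks used so far.

   (b) The run of $\alpha$ is open, and there are $k\le s$ and a reserved $m_l$ with $l\ge2$ such that $\sigma_k$ is over $\hat D\cup\{\hat m_1,\ldots,\hat m_{l-1}\}$ and $\hat m_l\in W^s_{\mathbf M_j(\sigma_n\sigma_k)}$. Close the run and *release* $m_1,\ldots,m_{l-1}$.

   (c) The run of $\alpha$ is open, $\sigma_n$ is over $\hat D$, and there is a $w\in Y_\alpha^s\cap J_i$ with block $i$ beyond those used by the run. Reserve, with target $w$, the rightmost marker of block $i$ that has never been reserved.

2. Cancel the live runs of all nodes of lower priority than $\alpha$.
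3. Go through the reserved markers from left to right. Place each marker just released at its target. Place each marker that is in $S$ and belongs to a cancelled run at $F(p)$, where $p$ is its present position.

End stage $s$

Some node always acts, since (a) applies to $\delta_s$ itself. We record two properties of the construction.

**(I)** *If two runs are alive at the end of a stage, all blocks used by the one of higher priority precede the base of the other.*

By step 2, the run of lower priority was started after the latest action of the other. This proves (I).

**(II)** *If a run $\rho$ is alive before and after stage $s$, then at that stage $S$ does not change before the base of $\rho$. If $\rho$ was already closed, $S$ does not change in the blocks used by $\rho$ either.*

After every stage, all markers of cancelled runs that are in $S$ have positions in $P$. So the leftmost change at stage $s$ occurs in a slot of a run $\rho'$ that is closed or cancelled at that stage. If $\rho'$ had higher priority than $\rho$, step 2 would cancel $\rho$. Thus either $\rho'=\rho$ and it is being closed now, or $\rho'$ has lower priority and (I) applies. This proves (II).

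The instructions can always be carried out. Runs have distinct bases, so at most $i$ runs reserve a marker in block $i$. Suppose that a run releases a marker $m$ of block $i$. By (I) and step 2, no other run has reserved a marker in that block since $m$ was reserved. Hence $S$ has no element of the block below $m$, and $\mathrm{pos}(m,S)\le\min J_i$, which is at most the target. Every later placement of $m$ is at $F(o)$, where $o$ is its origin, because $F(F(o))=F(o)$. So Proposition 5 applies.

We now define $L_j$, distinguishing two cases.

*Case 1: some run reserves infinitely many markers $m_1,m_2,\ldots$.* Fix such a run, and let $n$ be the length of its node. It is never closed or cancelled. Let $S'$ be the part of $S$ before its base, and let $D=S'\cap S[B]$ be the limit of its set $D$. Since (c) applies infinitely often, $\sigma_n$ is over $\hat D$. Put
$$L_j=\hat D\cup\{\langle j,2y+1\rangle\mid y\in S'-D\}\cup\{\hat m_1,\hat m_2,\ldots\}.$$
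Then $L_j[B]$ consists of $\hat D$ and infinitely many of the $\hat m_l$.

Suppose that $\mathbf M_j$ $\mathbf{SublangBc}_B$-identifies $L_j$. Considering a text that extends $\sigma_n$, we find a $\sigma_k$ over $L_j[B]$ with $L_j[B]\subseteq W_{\mathbf M_j(\sigma_n\sigma_k)}$. Choose $\hat m_l\in L_j[B]$, with $l\ge2$, above all members of $\mathrm{content}(\sigma_k)$. Then (b) applies at all large stages, so the run is closed at one of its actions. This is a contradiction.

*Case 2: every run reserves finitely many markers.* Put $L_j=\hat S$.

By induction on $n$, the node $f{\restriction}n$ has a run $\rho_n$ that is never cancelled, and the node acts only finitely often. Indeed, nodes of higher priority eventually stop acting, after which $f{\restriction}n$ obtains a permanent run, and each run acts finitely often. By (I), the bases of the $\rho_n$ increase strictly.

Let $\sigma$ be over $\widehat{S[B]}$. Choose $n$ with $\sigma_n=\sigma$ so large that every $y$ with $\hat y\in\mathrm{content}(\sigma)$ lies before the base of $\rho_n$. If $\rho_n$ stayed open, then (c) would apply at all large stages, because $Y_{f\restriction n}$ is infinite. Its node would then act infinitely often. So $\rho_n$ is closed, say with $\sigma_k$ and $m_l$.

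By (II), the members of its set $D$ and its released markers keep their positions, which are in $B$. Thus $\sigma_k$ is over $\widehat{S[B]}$. The marker $m_l$ never enters $S$, so $W_{\mathbf M_j(\sigma\sigma_k)}\not\subseteq L_j$.

Taking $\sigma$ empty shows that infinitely many runs release markers, so $L_j$ is infinite. As $L_j[B]=\widehat{S[B]}$, Proposition 1(b) shows that $\mathbf M_j$ does not $\mathbf{SublangBc}_B$-identify $L_j$.

In Case 2 we also have the following property.

**(III)** *If $A\subseteq B$ is recursive, then $S[A]$ contains only finitely many markers.*

Choose $e$ with $W_e=\overline A$. Then $f(e)=0$. Markers of cancelled runs end at positions in $P$, hence outside $A$. Every run of a node to the right of $f$ is cancelled. Only finitely many runs belong to proper prefixes of $f{\restriction}(e+1)$ or to nodes left of it. All other uncancelled runs belong to nodes extending $f{\restriction}(e+1)$. Their targets lie in $W_e$, and by (II) their released markers stay at these targets. This proves (III).

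*The learner.* Let $\mathcal L=\{L_j\mid j\in N\}$. We have shown that $\mathcal L\notin\mathbf{SublangBc}_B$. For learnability we use Proposition 2. On a text for $X$, a certificate specifies a $j$ such that $X$ has a member $\langle j,\cdot\rangle$, together with one of the following.

1. A run $\rho$ of the $j$-th construction, a marker $m\notin S_j$ reserved by $\rho$ with $\hat m\in X$, and the finite set $E=X\cap[0,\hat m)$. The conjecture is $E\cup\{\hat y\mid\rho\text{ reserves }y\}$.
2. A number $y\in S_j-S_j[B]$ with $\hat y\in X$. The conjecture is $\hat S_j$.
3. A number $t$ such that $\hat m\notin X$ for all markers $m>t$. The conjecture is $\hat S_j$.

These conditions are verifiable, since the construction is effective in $j$. Let $X=L_j[A]$ with $A\in\mathrm{RECinf}$.

In Case 1, $X$ contains infinitely many of the $\hat m_l$. So there is a certificate of type 1 and none of type 3. There is none of type 2, because $y\in S_j$ and $\hat y\in L_j$ imply $y\in D$. Every certificate of type 1 names the run that defines $L_j$, so its conjecture lies between $X$ and $L_j$.

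In Case 2 there is no certificate of type 1. There is one of type 2 if $A\not\subseteq B$, and one of type 3 if $A\subseteq B$, by (III). Both give the conjecture $L_j$. ∎

When $B$ is simple, there is no set like $P$. A discarded marker may have to move again whenever $B$ grows, which destroys property (II). We therefore need a different construction. It rests on finding pairs of nearby positions that given recursive sets do not separate.

Let $\psi_e$ be the restriction of $\varphi_e$ to the longest initial segment of $N$ on which it is defined. Call $(p,q)$ *$n$-matched* if $p<q$, $q\notin B$, and there is no $e<n$ with $\psi_e(p)=1$ and $\psi_e(q)=0$. This property is co-r.e. We call a pair *$n$-matched at stage $s$* if $p<q$, $q\notin B^s$, and no such $e$ is found within $s$ steps.

Part (b) of the next proposition uses the classical argument about simple sets and arrays of bounded width.

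**Proposition 7.** *Let $B$ be simple and let $n\in N$.*

*(a) Every interval with more than $2^n$ members of $\overline B$ contains an $n$-matched pair $(p,q)$ with $p\notin B$.*

*(b) If $I_0,I_1,\ldots$ is a computable sequence of disjoint finite intervals, each meeting $\overline B$, then infinitely many of them contain an $n$-matched pair $(p,q)$ with $p\in B$.*

*Proof.* Give $x$ the colour $\{e<n\mid\psi_e(x)=1\}$. For (a), take two members of $\overline B$ in the interval with the same colour.

For (b), note that this colouring is computable, since each of the finitely many $\psi_e$ involved is total or has finite domain. Let $D_k$ consist of the least member of each colour occurring in $I_k$. Then $c=\limsup_k\mathrm{card}(D_k\cap B)$ is finite. Choose $k_0$ such that $\mathrm{card}(D_k\cap B)\le c$ for all $k\ge k_0$.

Whenever $c$ members of such a $D_k$ have appeared in $B$, enumerate its other members. This enumerates a subset of $\overline B$, which must be finite. Hence $D_k\subseteq B$ for infinitely many $k$. For each such $k$, take $q\in I_k-B$, and let $p\in D_k$ have the colour of $q$. ∎

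**Proposition 8.** *Suppose $B$ is simple but not hypersimple. There are an infinite r.e. set $S$ and disjoint recursive sets $K$ and $H$, with $H$ computably partitioned into $H_0,H_1,\ldots$, such that:*

*(a) $K\cap S[B]=\emptyset$.*

*(b) For every recursive $A$, if $H\cap S[A]$ is infinite, then so is $K\cap S[A]$.*

*(c) For every uniformly r.e. sequence $V_0,V_1,\ldots$ of supersets of $S[B]$, there is an $n$ such that $H_n\cap S[B]=\emptyset$ and $H_n\cap V_m$ is infinite for all $m$.*

*Proof.* Fix a nondecreasing computable $h$ with $[p,h(p)]\not\subseteq B$ for all $p$. Let $F_i$ be the $(2^i+1)$-fold iterate of $p\mapsto h(p)+1$. Then $[p,F_i(p)]$ contains more than $2^i$ members of $\overline B$.

*Layout.* We divide $N$ into consecutive blocks. Suppose that block $i$ begins at $z_i$, where $z_0=0$, and put $J_i=[z_i,h(z_i)]$. The block consists of
$$\mathrm{card}(J_i)^2+z_i+i+2$$
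consecutive *units*. A unit begins with an $(F_i,\max J_i)$-slot, whose marker is called a *probe*. If this slot has capacity $c$, the rest of the unit consists of $c^2$ consecutive $(F_i,c)$-slots, whose markers are called *keys*. Since $z_{i+1}>\max J_i$, the intervals $J_i$ are disjoint.

Let $K$ be the set of keys and $H$ the set of probes. Let $H_n$ consist of the probes in the blocks $\langle n,k\rangle$, $k\in N$.

*Construction.* Let $V_{n,m}=\{y\mid\langle m,y\rangle\in W_n\}$. Each $n$ has a counter $t_n$, initially $0$, and at most one *displayed* probe at a time. A probe whose display has ended is *retired*. Every displayed or retired probe has a *pair* $(p,q)$. We keep the probe at position $p$ and a key of its unit at position $q$.

Stage $s$:

1. For each $n$ with a displayed probe $y$, do the following. If $y\in V_{n,m}^s$ for all $m\le t_n$, retire $y$ and increase $t_n$ by one. Otherwise, if the pair of $y$ is not $n$-matched at stage $s$, retire $y$.
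2. For each $n\le s$ without a displayed probe, look for the lexicographically least $(i,p,q)$ such that
   - $i=\langle n,k\rangle\le s$ for some $k\ge t_n$;
   - $p,q\in J_i$ and $p\in B^s$;
   - $(p,q)$ is $n$-matched at stage $s$.

   If there is one, display the rightmost unused probe of block $i$, with pair $(p,q)$.
3. Go through the units with a displayed or retired probe from left to right. For a unit of block $i$, do the following.

   (a) If its probe is displayed and has been pushed, retire it.

   (b) If its probe is retired and has origin $o$, let its pair be the lexicographically least $(p,q)$ in $[o,F_i(o)]$ that is $i$-matched at stage $s$ and has $p\notin B^s$.

   (c) If the pair $(p,q)$ is new or has changed, place the probe at $p$. Then place the rightmost unused key of the unit at $q$.

   (d) From left to right, place each key of the unit that is in $S$ at the least position outside $B^s$ that is not below its present position.

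End stage $s$

*The construction can be carried out.* First we count the displays in block $i=\langle n,k\rangle$, according to how they end.

- At most $k+1\le i+1$ end with an increase of $t_n$.
- At most $\mathrm{card}(J_i)^2$ end because the pair ceases to be matched, since such a pair is never chosen again.
- At most $z_i$ end with a push. While a probe is displayed, the units to its left in the block are unused, so only numbers below $z_i$ can push it.

Thus the block has enough units. A newly displayed probe has position at most $z_i\le p$, so it can be placed at $p$.

The pair required in step 3(b) exists by Proposition 7(a). We check that its first component is at least the present position of the probe, and that every change of pair is a lexicographic increase.

- If the probe was pushed at this stage, its present position is $o$, which exceeds the old first component.
- If it has just been retired without a push, its present position is $o\in B^s$, and the new first component exceeds $o$.
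- Otherwise, the set of eligible pairs has only shrunk since the preceding stage.

Proposition 5 now shows that the probe can always be placed, and that all components of its pairs are below the capacity $c$ of its slot. So it has at most $c^2$ successive pairs, and its unit has enough keys.

When a new key is placed, the slots between it and the probe are empty. Its position is therefore $p+1\le q<c$. In step 3(d), a key with origin $o$ never passes the least member of $\overline B$ that is at least $o$, and this member is at most $F_i(o)$. So Proposition 5 applies to keys as well.

Finally, a push of a probe always changes its pair. Hence the newest key of a unit is not pushed while the pair is unchanged. Step 3(d) does not move this key either, since $q\notin B^s$. At the end of each stage, therefore, the probe is at $p$ and the newest key is at $q$.

*Proof of (a).* At the end of stage $s$, every key in $S$ has a position outside $B^s$. Positions converge, so its final position is outside $B$.

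*Proof of (b).* Let $\varphi_e$ be the characteristic function of $A$. Every probe in $S$ has a final pair. If the probe is eventually retired and lies in block $i$, this pair is $i$-matched. If the probe is displayed forever for $n$, the pair is $n$-matched, and there is at most one such probe for each $n$.

Thus almost all probes in $S$ have an $(e+1)$-matched final pair $(p,q)$. For these, $p\in A$ implies $q\in A$. So almost every probe in $S[A]$ has a key of its own unit in $S[A]$.

*Proof of (c).* Choose $n$ with $V_{n,m}=V_m$ for all $m$. Suppose that $t_n$ has a final value $t$. By Proposition 7(b), some $J_i$ with $i=\langle n,k\rangle$ and $k\ge t$ contains an $n$-matched pair whose first component is in $B$. At all large stages, therefore, $n$ has a displayed probe after step 2, and every new display for $n$ is in a block numbered at most $i$.

These blocks allow only finitely many displays. So some probe is displayed forever for $n$. It belongs to $S[B]\subseteq V_0\cap\cdots\cap V_t$, so step 1 eventually retires it. This is a contradiction.

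Hence $t_n$ tends to infinity. Every probe in $H_n\cap S$ is then eventually retired and ends at a position outside $B$. The probe responsible for raising $t_n$ from $t$ to $t+1$ belongs to $V_m$ for all $m\le t$. These probes are distinct members of $H_n\cap S$. This proves (c). Taking all $V_m=N$ also shows that $S$ is infinite. ∎

We can now treat the simple samplings. The keys will name the target language, and the sampling $B$ sees none of them.

**Theorem 9.** *Suppose $B$ is simple but not hypersimple. Then $\mathbf{UniSublangEx}_{\mathrm{RECinf}}-\mathbf{SublangBc}_B\neq\emptyset$.*

*Proof.* Take $S$, $K$ and the $H_n$ from Proposition 8. Let $v_n(y)=n+1$ if $y>n$ and $y\in K\cup H_n$, and let $v_n(y)=0$ otherwise. Put
$$L_n=\{y^2+v_n(y)\mid y\in S\},\qquad\mathcal L=\{L_n\mid n\in N\}.$$
Since $v_n(y)\le y$, each member of $L_n$ determines $y$ and $v_n(y)$. Its position in $L_n$ is that of $y$ in $S$.

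Consider the following learner. Once it sees a datum $y^2+v$ with $0<v\le y$, it conjectures $L_{v-1}$ forever. Until then it conjectures
$$\{y^2\mid y\in S-(K\cup H)\}\cup\{y^2\mid y\in K\cup H\text{ and }y^2\text{ has been seen}\},$$
changing its grammar only when the second set grows.

Suppose it reads a text for $L_n[A]$ with $A$ recursive. If a datum with $v>0$ appears, the learner converges to a grammar for $L_n$. If none appears, then $K\cap S[A]$ is finite, and so is $H\cap S[A]$ by Proposition 8(b). The learner then converges to a grammar for a set between $L_n[A]$ and $L_n$. Thus $\mathcal L\in\mathbf{UniSublangEx}_{\mathrm{RECinf}}$.

Now suppose that $\mathbf M$ $\mathbf{SublangBc}_B$-identifies all members of $\mathcal L$. Let $X=\{y^2\mid y\in S[B]\}$. Whenever $H_n\cap S[B]=\emptyset$, Proposition 8(a) gives $L_n[B]=X$. Such an $n$ exists by Proposition 8(c) with all $V_m=N$. By Proposition 1(b), there is therefore a $\sigma$ over $X$ with $X\subseteq W_{\mathbf M(\sigma\tau)}$ for all $\tau$ over $X$.

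The sets $X_s=\{y^2\mid y\in S^s[B^s]\}$ converge pointwise to $X$. Define uniformly r.e. sets
$$V_m=\{y\mid y^2\in W_{\mathbf M(\sigma\sigma_m)},\text{ or }\sigma_m\text{ is not over }X_s\text{ for some }s>y\}.$$
If $\sigma_m$ is not over $X$, then $V_m=N$. If $\sigma_m$ is over $X$, then $S[B]\subseteq V_m$ by the choice of $\sigma$, and the second alternative holds for only finitely many $y$.

Take $n$ from Proposition 8(c) for this sequence. Then $L_n[B]=X$. For every $\sigma_m$ over $X$ there is a $y\in H_n$ with $y>n$ and $y^2\in W_{\mathbf M(\sigma\sigma_m)}$. But $y^2\notin L_n$. So $\mathbf M$ fails on every text for $L_n[B]$ that extends $\sigma$, a contradiction. ∎

The classes constructed for the individual samplings can be combined into one.

**Theorem 10.** *There is a class $\mathcal L\in\mathbf{UniSublangEx}_{\mathrm{RECinf}\cup\mathrm{HS}}$ such that $\mathcal L\notin\mathbf{SublangBc}_B$ for every r.e. set $B$ that is neither recursive nor hypersimple.*

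*Proof.* For each such $B$, take a class $\mathcal L_B$ from Theorem 6 or Theorem 9. Let $e_B$ be a program for a learner witnessing $\mathcal L_B\in\mathbf{UniSublangEx}_{\mathrm{RECinf}}$. Let $\mathcal L$ consist of the languages $\{\langle e_B,x\rangle\mid x\in L\}$, for all such $B$ and all $L\in\mathcal L_B$.

The map $x\mapsto\langle e_B,x\rangle$ is computable and increasing. So $\mathcal L\in\mathbf{SublangBc}_B$ would imply $\mathcal L_B\in\mathbf{SublangBc}_B$, which is false.

To learn $\mathcal L$ from infinite recursive samplings, read the tag $e$ from the first datum and remove it from all data. On an input of length $t$, run program $e$ for $t$ steps on each prefix of the untagged input. Take its answer on the longest prefix on which it halts, and output a grammar for the tagged version of that language. Output $0$ while no answer is available.

This shows that $\mathcal L\in\mathbf{UniSublangEx}_{\mathrm{RECinf}}$. Theorem 4(a) completes the proof. ∎

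**Corollary 11.** *For an infinite r.e. set $B$, the following are equivalent.*

*(a) $B$ is recursive or hypersimple.*

*(b) $\mathbf{UniSublangEx}_{\mathrm{RECinf}}=\mathbf{UniSublangEx}_{\mathrm{RECinf}\cup\{B\}}$.*

*(c) $\mathbf{UniSublangEx}_{\mathrm{RECinf}}\subseteq\mathbf{SublangBc}_B$.*

*In particular, $\mathbf{UniSublangEx}_{\mathrm{RECinf}}-\mathbf{SublangBc}_{\mathrm{REinf}}\neq\emptyset$.*

*Proof.* Theorem 4 shows that (a) implies (b). Clearly (b) implies (c), and Theorem 10 shows that (c) implies (a). For the last statement, take $B=\{2x\mid x\in C\}$ for a nonrecursive r.e. set $C$. ∎

The last statement answers the question of [JK10] negatively, whether learnability is taken to be uniform or non-uniform, and in either the $\mathbf{Ex}$ or the $\mathbf{Bc}$ sense. Also, by Dekker's theorem [Dek54], every nonrecursive r.e. set $C$ is Turing equivalent to a hypersimple set. Comparing that set with $\{2x\mid x\in C\}$ shows that every nonzero r.e. degree contains r.e. samplings on both sides of the boundary.

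Our last result shows that both parts of Theorem 4 need uniformity.

**Theorem 12.** *For every nonrecursive r.e. set $B$, some class of recursive languages belongs to $\mathbf{SublangEx}_{\mathrm{RECinf}}-\mathbf{SublangBc}_B$.*

*Proof.* We use the following fact [Bar74, CS83]: no algorithm, reading the values of an arbitrary recursive $g:N\to\{0,1\}$, outputs programs almost all of which compute $g$.

Fix $j$. The recursive sets whose characteristic functions have indices at most $j$ divide $N$ into finitely many recursive cells. For one of these cells, $C_j$, the set $B\cap C_j$ is nonrecursive. Then $C_j-B$ is infinite, and $B\cap C_j$ has an infinite recursive subset $\{r_0<r_1<\cdots\}$ with $r_0>0$.

For recursive $g:N\to\{0,1\}$, let $u_g(r_k)=g(k)$, and let $u_g$ be $0$ elsewhere. Put $Z_g=\{\langle j,x^2+u_g(x)\rangle\mid x\in N\}$. A text $T_g$ for $Z_g[B]$ can be computed from the values of $g$.

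Call a grammar *good* for $g$ if it generates all of $Z_g[B]$ and none of the numbers $\langle j,r_k^2+1-g(k)\rangle$. A good grammar effectively yields a program for $g$. By the fact above, there is a $g$ such that infinitely many conjectures of $\mathbf M_j$ on $T_g$ are not good.

Let $e$ be a grammar for this $Z_g$, and choose $x\in C_j-B$ with $x\ge e+2$. Obtain $L_j$ from $Z_g$ by replacing $\langle j,x^2\rangle$ with $\langle j,x^2+e+2\rangle$. Then $L_j$ is recursive and $L_j[B]=Z_g[B]$. Every grammar for a set between $L_j[B]$ and $L_j$ is good. So $\mathbf M_j$ fails on $L_j$, and $\mathcal L=\{L_j\mid j\in N\}\notin\mathbf{SublangBc}_B$.

Let $A\in\mathrm{RECinf}$ have a characteristic function with index $a$. A learner for $A$ reads $j$ from the data and uses a finite table if $j<a$. For $j\ge a$, either $A\cap C_j=\emptyset$ or $C_j\subseteq A$. The learner first conjectures $\{\langle j,y^2\rangle\mid y\in A\}$, which is correct in the first case. In the second case, and only then, it eventually sees a datum $\langle j,x^2+v\rangle$ with $2\le v\le x$. From this datum it computes $x$ and $e=v-2$, and hence a grammar for $L_j$. ∎

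## 5 Conclusion

We have determined the r.e. samplings to which explanatory learnability from all infinite recursive samplings always extends. For non-uniform learning they are the recursive ones. For uniform learning they are the recursive and the hypersimple ones, and a single class excludes all others. For uniform learning of recursive languages, every r.e. sampling qualifies.

The negative results apply to behaviourally correct learning as well. The proof of Theorem 4, however, uses the fact that a mind change can be observed in finite time. We do not know for which hypersimple sets $B$ the inclusion $\mathbf{UniSublangBc}_{\mathrm{RECinf}}\subseteq\mathbf{SublangBc}_B$ holds. The learner in Theorem 6 also relies on its input being infinite. We leave open whether that theorem remains true when the same learner must handle finite samplings too.
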